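\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\ap}{\mathcal{P}}
\newcommand{\sample}{\mathcal{S}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{Learning Minimal Formulas in the Property Specification Language:\\
A Short Correctness Proof without Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of finding a smallest formula in the Property
Specification Language (PSL) that separates two finite sets of ultimately
periodic words. Roy, Fisman, and Neider solve it with a SAT encoding that
unrolls the period of each word $2^n+1$ times, where $n$ is the size of the
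formula sought. Their correctness proof translates regular expressions into
deterministic automata and analyzes the runs of these automata on periodic
words.

We prove the same theorem, with the same unrolling bound, directly from the
definitions. The main step is an exchange property of regular expressions
that follows from one halving argument. No automata and no external results
are needed. The proof also avoids an estimate in the original argument that
fails when subexpressions are shared.
\end{abstract}

\section{Introduction}

A short temporal formula that distinguishes the good executions of a system
from the bad ones is a useful explanation of that system. Linear Temporal
Logic (LTL) is the usual language for such explanations, but it cannot count
modulo a number. The Property Specification Language (PSL) can, because its
\emph{triggers operator} $\rho\mapsto\varphi$ demands $\varphi$ at the end of
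every match of a regular expression $\rho$.

Roy, Fisman, and Neider~\cite{RFN} gave a SAT-based algorithm that learns a
minimal PSL formula from positive and negative examples of the form
$uv^\omega$. The difficulty in proving it correct lies in the triggers
operator. Matches of $\rho$ can be arbitrarily long, whereas the encoding
inspects only the prefix $uv^b$, with $b=2^n+1$ for formulas of size $n$.
One has to show that no violation is overlooked.

\textbf{Our contribution is a short, self-contained proof that this algorithm
terminates with a minimal consistent formula} (Theorem~1 of~\cite{RFN}).
It has three steps.
\begin{enumerate}
\item Cut more than $2^h$ matches of an expression of height $h$ in two, each
in front of one of its symbols. Then the front of one match and the back of a
later one form a match again. The reason is that at least half of the cuts
fall into the same operand.
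\item A violation that reaches beyond $uv^b$ can be cut after each of the $b$
copies of $v$. Step~1 then yields a shorter violation.
\item Once the syntax of the formula is fixed, the remaining variables are
defined by an acyclic system of equations. The actual truth values solve this
system, so they are its only solution. This gives soundness and completeness
together.
\end{enumerate}
We keep the logic, the size measure, the algorithm, and the bound $b$
of~\cite{RFN}. A few constraints are misprinted or left implicit there, and
Appendix~\ref{app:constraints} says how we read them. The proofs are in
Appendices~\ref{app:unrolling} and~\ref{app:correctness}.

\paragraph*{Related Work}
Three lines of work bear on this paper.

The first is constraint-based learning of temporal formulas, surveyed
in~\cite{NR}. The encoding of syntax DAGs and of the LTL operators is due to
Neider and Gavran~\cite{NG}. Its extension to PSL, the statement of the
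unrolling lemma, and the termination argument are taken from~\cite{RFN}.
The appendix of the arXiv version of that paper contains the only earlier
proof of the theorem that we know of.

The second consists of general frameworks for passive learning. Krogmeier and
Madhusudan~\cite{KM} obtain decidability results from tree automata, and
Bordais and Neider~\cite{BN} bound the size of separating formulas.
Corazza et al.~\cite{CKZN} use the Cook--Levin construction to turn a decision
procedure for the word problem into a SAT-based learner. These results concern
other algorithms and do not justify truncating a word at $uv^b$.

The third is classical and supplies the ideas behind our steps. The exchange
property is what the fooling-set argument of Birget~\cite{Birget} and of
Glaister and Shallit~\cite{GS} yields for Glushkov's position
automaton~\cite{Glushkov}, so we do not claim it as a new fact. We prove it on
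the expression itself, in the spirit of Ehrenfeucht and Zeiger~\cite{EZ}.
Deleting a factor between prescribed cut points is the idea of block
pumping~\cite{EPR}. Step~3 is the usual argument for Tseitin's
encoding~\cite{Tseitin}.

\section{Preliminaries}

We use the definitions of~\cite{RFN}.

\paragraph*{Alphabets and Words}
Fix a finite, nonempty set $\ap$ of propositions. All words are over the
alphabet $2^{\ap}$. For $\alpha=a_0a_1\ldots$ we write $\alpha[i]=a_i$,
$\alpha[i,j)=a_i\ldots a_{j-1}$, and $\alpha[i,\infty)=a_ia_{i+1}\ldots$.
An \emph{ultimately periodic} word $uv^\omega=uvv\ldots$ is given by a finite
word $u$ and a nonempty finite word $v$.

\paragraph*{Regular Expressions}
\emph{Atomic expressions} $\xi$ and \emph{regular expressions} $\rho$ are
generated by
\[
\xi ::= p\in\ap \mid \lnot\xi \mid \xi\lor\xi,
\qquad
\rho ::= \varepsilon \mid \xi \mid \rho+\rho \mid \rho\circ\rho \mid \rho^*.
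\]
We write $w\vdash\rho$ if the finite word $w$ \emph{matches} $\rho$. Only the
empty word matches $\varepsilon$, and the matches of $\xi$ are the single
symbols that satisfy $\xi$. A match of any other expression has a
\emph{decomposition} into factors that match its operands:
\begin{itemize}
\item for $\rho_1+\rho_2$, one factor, matching $\rho_1$ or $\rho_2$;
\item for $\rho_1\circ\rho_2$, a factor matching $\rho_1$ followed by one
matching $\rho_2$;
\item for $\rho_1^*$, zero or more nonempty factors, each matching $\rho_1$.
\end{itemize}
The \emph{height} of $\rho$ is the nesting depth of $+$, $\circ$, and ${}^*$.
Thus $\varepsilon$ and atomic expressions have height $0$.

\paragraph*{Property Specification Language}
PSL formulas are generated by
\[
\varphi ::= p\in\ap \mid \lnot\varphi \mid \varphi\lor\varphi \mid \X\varphi
\mid \varphi\U\varphi \mid \rho\mapsto\varphi
\]
and evaluated on infinite words. The Boolean connectives have their usual
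meaning, and
\begin{align*}
\alpha\models p &\iff p\in\alpha[0],\\
\alpha\models\X\varphi &\iff \alpha[1,\infty)\models\varphi,\\
\alpha\models\varphi\U\psi &\iff
  \text{for some $j\ge0$, $\alpha[j,\infty)\models\psi$ and
  $\alpha[t,\infty)\models\varphi$ for all $t<j$},\\
\alpha\models\rho\mapsto\varphi &\iff
  \text{$\alpha[j-1,\infty)\models\varphi$ for all $j>0$ with
  $\alpha[0,j)\vdash\rho$}.
\end{align*}
Conjunction, $\mathit{tt}$, and $\mathit{ff}$ are abbreviations. The
\emph{size} $|\varphi|$ counts distinct subterms, that is, subformulas and
subexpressions. The subterms along one branch are distinct, so every regular
expression in $\varphi$ has height at most $|\varphi|$.

\section{The Learning Problem}
\label{sec:problem}

A \emph{sample} $\sample=(P,N)$ consists of two disjoint finite sets of
ultimately periodic words. A formula is \emph{consistent} with $\sample$ if it
holds on all of $P$ and fails on all of $N$. The goal is to compute a
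consistent formula of least size.

A consistent formula always exists. Any $\alpha\in P$ and $\beta\in N$
disagree on some proposition $p$ at some position $d$. Hence one of $\X^dp$
and $\lnot\X^dp$, call it $\varphi_{\alpha,\beta}$, holds on $\alpha$ and
fails on $\beta$. The formula
$\bigvee_{\alpha\in P}\bigwedge_{\beta\in N}\varphi_{\alpha,\beta}$ is then
consistent, where an empty disjunction is $\mathit{ff}$ and an empty
conjunction is $\mathit{tt}$.

\section{The Learning Algorithm}

Algorithm~\ref{alg} tests the propositional formulas
$\Phi_n^{\sample}=\Phi_n^{\mathrm{str}}\land\Phi_n^{\mathrm{cst}}$ for
increasing $n$. A model $V$ of the first conjunct describes a PSL formula
$\varphi_V$, and the second conjunct evaluates this formula on the sample.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a sample $\sample$}
\For{$n=1,2,\ldots$}{
  \lIf{$\Phi_n^{\sample}$ has a model $V$}{\Return $\varphi_V$}
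}
\caption{The learner of Roy, Fisman, and Neider}
\label{alg}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{RFN}}]
\label{thm:main}
On every sample $\sample$, Algorithm~\ref{alg} halts and returns a PSL formula
that is consistent with $\sample$ and has least size among all such formulas.
\end{theorem}

\begin{corollary}[{\cite[Corollary~1]{RFN}}]
\label{cor:regex}
The part of the encoding that concerns regular expressions yields a learner
for smallest regular expressions consistent with a sample of finite words.
\end{corollary}

We now describe the two conjuncts.

\paragraph*{Structural Constraints}
A \emph{syntax DAG} has nodes $1,\ldots,n$. Each node $k$ is labeled with a
proposition, with $\varepsilon$, or with an operator whose operands are nodes
with smaller numbers. Node $k$ therefore denotes a term $\tau_k$. The
variables $x_{k,\lambda}$, $l_{k,\ell}$, and $r_{k,\ell'}$ say that node $k$
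has label $\lambda$, left child $\ell$, and right child $\ell'$.

The formula $\Phi_n^{\mathrm{str}}$ says that these variables describe a
syntax DAG that obeys the grammar and in which $\tau_n$ is a PSL formula.
For a model $V$ we put $\varphi_V=\tau_n$. Every subterm of $\varphi_V$ is
some $\tau_k$, so $|\varphi_V|\le n$. Conversely, every formula of size $n$
is of the form $\varphi_V$: number its subterms in order of length.

\paragraph*{Constraints for Consistency}
Fix a word $\alpha=uv^\omega$ of the sample and put
\[
b=2^n+1,\qquad L=|u|+b|v|,\qquad
M(j)=\begin{cases}
j & \text{if } j<|u|,\\
|u|+\bigl((j-|u|)\bmod|v|\bigr) & \text{otherwise.}
\end{cases}
\]
The following is immediate from periodicity.

\begin{observation}
\label{obs}
If $j,j'\ge|u|$ differ by a multiple of $|v|$, then
$\alpha[j,\infty)=\alpha[j',\infty)$. In particular,
$\alpha[j,\infty)=\alpha[M(j),\infty)$ for all $j$.
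\end{observation}

Formulas thus need to be evaluated only at positions below $|uv|$. The next
lemma says that matches need to be followed only up to position $L$.

\begin{lemma}[Unrolling]
\label{lem:unroll}
Let $|\rho\mapsto\varphi|\le n$ and $i<|uv|$. Then
$\alpha[i,\infty)\models\rho\mapsto\varphi$ if and only if
$\alpha[j-1,\infty)\models\varphi$ for all $j$ with $i<j\le L$ and
$\alpha[i,j)\vdash\rho$.
\end{lemma}

For each word $\alpha$ and node $k$ the encoding has the following variables,
shown with their \emph{intended values}:
\begin{align*}
&y^\alpha_{i,k} && (0\le i<|uv|)
  && \text{true if and only if } \alpha[i,\infty)\models\tau_k,\\
&z^\alpha_{i,j,k} && (0\le i\le j\le L)
  && \text{true if and only if } \alpha[i,j)\vdash\tau_k.
\end{align*}
The first kind is used at formula nodes and the second at expression nodes.
A formula $\Phi_n^\alpha$ imposes one equation on each variable in use, as
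listed in Table~\ref{tab}. Finally,
\[
\Phi_n^{\mathrm{cst}}=
\bigwedge_{\alpha\in P}\bigl(\Phi_n^\alpha\land y^\alpha_{0,n}\bigr)\land
\bigwedge_{\alpha\in N}\bigl(\Phi_n^\alpha\land\lnot y^\alpha_{0,n}\bigr).
\]

\section{Evaluation}

Experiments with the algorithm are reported in~\cite{RFN}. Here we compare the
proofs. Nothing in this section is needed for Theorem~\ref{thm:main}.

The original proof of the unrolling lemma passes to the minimal deterministic
automaton of $\rho$ and pairs its states with positions in $v$. It finds a
repeated pair, deduces that the run is periodic, and moves an accepting state
into the first period. A second lemma extends this to matches that start
inside $v$. Last, the number of states is estimated by $2^n$. In our proof,
one induction and one deletion replace all of this, including the underlying
translation to automata and the subset construction.

The estimate $2^n$ is in fact false, because a shared subterm contributes to
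the size only once. Let $\theta_0=p\lor\lnot p$,
$\theta_{k+1}=\theta_k\circ\theta_k$, and
$\rho_k=(\theta_0^*\circ p)\circ\theta_k$. The formula $\rho_k\mapsto p$ has
size $n=k+7$, and $\rho_k$ says that the $(2^k+1)$-th symbol from the end
contains $p$. Any two words of length $2^k+1$ over $\{\emptyset,\{p\}\}$ can
be distinguished by appending a suffix of suitable length. A deterministic
automaton for $\rho_k$ therefore needs at least $2^{2^k+1}$ states, which
exceeds $2^n$ for $k\ge4$. The same blow-up is known for expressions with
counting~\cite{Gelade}.

One could repair the argument by constructing a nondeterministic automaton,
proving it correct, counting its states, and shortening one of its runs. That
automaton would serve only to establish the exchange property, which
Lemma~\ref{lem:exchange} obtains without any construction.

The exponential growth of $b$ cannot be avoided in Lemma~\ref{lem:unroll}.
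If we start the doubling from $\theta_0=p$ instead, then $\theta_k\mapsto q$
has size $n=k+3$. It fails on $\{p\}^\omega$, but the only prefix that matches
$\theta_k$ has length $2^{n-3}$.

\section{Conclusion}

We have derived the correctness of the PSL learner of Roy, Fisman, and Neider
from an exchange property of regular expressions and the acyclicity of the
encoding. The unrolling argument uses only the height of the expressions.
A learner restricted to expressions of height at most $h$ can therefore take
$b=2^h+1$, however large the surrounding formula is. Whether this helps in
practice remains to be tested.

\begin{thebibliography}{99}\small

\bibitem{Birget} J.-C. Birget. Intersection and union of regular languages and
state complexity. \emph{Information Processing Letters} 43, 1992.

\bibitem{BN} B. Bordais and D. Neider. A framework for computing upper bounds
in passive learning settings. arXiv:2504.03517, 2025.

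\bibitem{CKZN} J. Corazza, D. Kaminskyi, M. Zimmermann, and D. Neider. A meta
framework for passive learning. arXiv:2612.18617, 2026.

\bibitem{EPR} A. Ehrenfeucht, R. Parikh, and G. Rozenberg. Pumping lemmas for
regular sets. \emph{SIAM Journal on Computing} 10, 1981.

\bibitem{EZ} A. Ehrenfeucht and P. Zeiger. Complexity measures for regular
expressions. \emph{Journal of Computer and System Sciences} 12, 1976.

\bibitem{Gelade} W. Gelade. Succinctness of regular expressions with
interleaving, intersection and counting. \emph{Theoretical Computer Science}
411, 2010.

\bibitem{GS} I. Glaister and J. Shallit. A lower bound technique for the size
of nondeterministic finite automata. \emph{Information Processing Letters} 59,
1996.

\bibitem{Glushkov} V. M. Glushkov. The abstract theory of automata.
\emph{Russian Mathematical Surveys} 16, 1961.

\bibitem{KM} P. Krogmeier and P. Madhusudan. Languages with decidable
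learning: a meta-theorem. arXiv:2302.05741, 2023.

\bibitem{NG} D. Neider and I. Gavran. Learning linear temporal properties.
In \emph{FMCAD}, 2018. arXiv:1806.03953.

\bibitem{NR} D. Neider and R. Roy. What is formal verification without
specifications? A survey on mining LTL specifications. arXiv:2501.16274, 2025.

\bibitem{RFN} R. Roy, D. Fisman, and D. Neider. Learning interpretable models
in the Property Specification Language. In \emph{IJCAI}, pages 2213--2219,
2020. Our references are to the version arXiv:2002.03668.

\bibitem{Tseitin} G. S. Tseitin. On the complexity of derivation in
propositional calculus. In \emph{Studies in Constructive Mathematics and
Mathematical Logic, Part II}, 1968.

\end{thebibliography}

\appendix

\section{Proofs regarding unrolling of words}
\label{app:unrolling}

\begin{lemma}[Exchange]
\label{lem:exchange}
Let $\rho$ have height at most $h$, and let $m>2^h$. Suppose that the words
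$e_1f_1,\ldots,e_mf_m$ match $\rho$ and that every $f_s$ is nonempty.
Then $e_sf_t\vdash\rho$ for some $s<t$.
\end{lemma}

\begin{proof}
We use induction on $\rho$. The hypothesis excludes $\rho=\varepsilon$. If
$\rho$ is atomic, then every $e_s$ is empty, so $e_1f_2=e_2f_2\vdash\rho$.

Otherwise fix a decomposition of each match $e_sf_s$, and mark the factor that
contains the first symbol of $f_s$. Write this factor as $e'_sf'_s$, where
$f'_s$ begins at that symbol. As $\rho$ has at most two operands, more than
$2^{h-1}$ of the marked factors belong to the same operand $\sigma$ (we count
the left and right operands as different even if they are equal terms). By
induction, two of them, with indices $s<t$, satisfy $e'_sf'_t\vdash\sigma$.

Now take the factors of match $s$ before its marked one, then $e'_sf'_t$, and
then the factors of match $t$ after its marked one. Together they spell
$e_sf_t$. Since both marked factors belong to the same operand, this sequence
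is again a decomposition for $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unroll}]
Call $j>i$ a \emph{violation} if $\alpha[i,j)\vdash\rho$ and
$\alpha[j-1,\infty)\not\models\varphi$. We must show that the least violation
$j$, if there is one, is at most $L$.

Suppose that $j>L$. The positions $c_s=|u|+s|v|$ for $s=1,\ldots,b$ then lie
strictly between $i$ and $j$. Since $\rho$ has height at most $n$ and $b>2^n$,
Lemma~\ref{lem:exchange} applies to $e_s=\alpha[i,c_s)$ and
$f_s=\alpha[c_s,j)$. It gives $s<t$ with $e_sf_t\vdash\rho$. Put
$j'=j-(c_t-c_s)$, so that $c_s<j'<j$. The suffixes of $\alpha$ at $c_s$ and
$c_t$ are both $v^\omega$, and hence
\[
\alpha[i,j')=e_sf_t\vdash\rho
\qquad\text{and}\qquad
\alpha[j'-1,\infty)=\alpha[j-1,\infty)\not\models\varphi .
\]
Thus $j'$ is a smaller violation, a contradiction.
\end{proof}

\section{List of all constraints}
\label{app:constraints}

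\paragraph*{Structure}
The formula $\Phi_n^{\mathrm{str}}$ gives each node exactly one label. It
gives each node $k\ge2$ exactly one left and one right child below $k$, and
node $1$ a label in $\ap\cup\{\varepsilon\}$. Children that the label does not
need are ignored from now on. To express the grammar, we use a variable $a_k$
(``node $k$ is atomic'') and the abbreviations
\[
F_k=\lnot(x_{k,\varepsilon}\lor x_{k,+}\lor x_{k,\circ}\lor x_{k,*}),
\qquad
E_k=a_k\lor\lnot F_k .
\]
We call $k$ a \emph{formula node} if $F_k$ holds and an \emph{expression node}
if $E_k$ holds. A node may be both. The remaining constraints are the rules of
the grammar:
\begin{itemize}
\item an atomic node has a label in $\ap\cup\{\lnot,\lor\}$, and its children
are atomic;
\item the children of $+$, $\circ$, ${}^*$ and the left child of $\mapsto$ are
expression nodes;
\item the children of $\lnot$, $\lor$, $\X$, $\mathsf U$, the right child of
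$\mapsto$, and node $n$ are formula nodes.
\end{itemize}
Hence expression nodes denote regular expressions and formula nodes denote PSL
formulas. The DAG of any PSL formula satisfies these constraints when $a_k$
records whether $\tau_k$ is an atomic expression.

\paragraph*{Consistency}
The formula $\Phi_n^\alpha$ is the conjunction of the equations in
Table~\ref{tab} over all nodes, children, and positions. Each equation is
imposed under the condition that node $k$ has the stated kind and label and,
as far as the label needs them, the children $\ell$ and $\ell'$. For example,
the condition for concatenation is
$E_k\land x_{k,\circ}\land l_{k,\ell}\land r_{k,\ell'}$. We omit the
superscript $\alpha$ and write $[C]$ for the truth value of a statement $C$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cl}
\toprule
Label & Expression node $k$: \ $z_{i,j,k}\leftrightarrow\cdots$
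        \quad for $0\le i\le j\le L$\\
\midrule
$\varepsilon$ & $[j=i]$\\
$p$ & $[j=i+1\text{ and }p\in\alpha[i]]$\\
$\lnot$ & $[j=i+1]\land\lnot z_{i,j,\ell}$\\
$\lor$, $+$ & $z_{i,j,\ell}\lor z_{i,j,\ell'}$\\
$\circ$ & $\bigvee_{i\le t\le j}(z_{i,t,\ell}\land z_{t,j,\ell'})$\\
${}^*$ & $[j=i]\lor\bigvee_{i<t\le j}(z_{i,t,\ell}\land z_{t,j,k})$\\
\midrule
Label & Formula node $k$: \ $y_{i,k}\leftrightarrow\cdots$
        \quad for $0\le i<|uv|$\\
\midrule
$p$ & $[p\in\alpha[i]]$\\
$\lnot$ & $\lnot y_{i,\ell}$\\
$\lor$ & $y_{i,\ell}\lor y_{i,\ell'}$\\
$\X$ & $y_{M(i+1),\ell}$\\
$\mathsf U$ & $\bigvee_{i\le j<\max(i,|u|)+|v|}
   \bigl(y_{M(j),\ell'}\land\bigwedge_{i\le t<j}y_{M(t),\ell}\bigr)$\\
$\mapsto$ & $\bigwedge_{i<j\le L}
   \bigl(z_{i,j,\ell}\rightarrow y_{M(j-1),\ell'}\bigr)$\\
\bottomrule
\end{tabular}
\caption{The equations of $\Phi_n^\alpha$ for $\alpha=uv^\omega$.}
\label{tab}
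\end{table}

\paragraph*{Relation to the Printed Encoding}
The equations for $\X$ and $\mathsf U$ are those of~\cite{RFN}, with the case
distinctions absorbed into $M$. Apart from slips in indices, we have brought
the printed constraints into line with that paper's own definitions in three
places.
\begin{enumerate}
\item Its text requires a well-typed DAG, but the printed clauses admit terms
such as $\X(p^*)$, and its label set omits the $\varepsilon$ used in its
constraints. We have written the typing rules out in full.
\item Its matching constraint for $p$ lacks the condition $j=i+1$, and those
for $\lnot$ and $\lor$ are not listed. Ours follow its definition of matching.
\item Its triggers constraint includes the empty match $j=i$, which its
semantics excludes. We use $j>i$.
\end{enumerate}
These corrections concern what the encoding is meant to say and are
independent of the method of proof.

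\section{Correctness of the Learning Algorithm}
\label{app:correctness}

\begin{lemma}
\label{lem:correct}
A model $V$ of $\Phi_n^{\mathrm{str}}$ extends to a model of
$\Phi_n^{\sample}$ if and only if $\varphi_V$ is consistent with $\sample$.
\end{lemma}

\begin{proof}
Fix $V$ and a word $\alpha=uv^\omega$ of the sample. Then $\Phi_n^\alpha$
reduces to a system of equations in the $y$-variables of the formula nodes and
the $z$-variables of the expression nodes, with one equation for each
variable. Each right-hand side refers only to smaller nodes or, for the star,
to shorter intervals at the same node. The system therefore has exactly one
solution.

We claim that this solution consists of the intended values. Substitute them
into Table~\ref{tab}. By Observation~\ref{obs}, $y_{M(j),k}$ becomes the
statement $\alpha[j,\infty)\models\tau_k$. Every equation then becomes the
definition of its operator, except that the range of $j$ is truncated for
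$\mapsto$ and $\mathsf U$. For $\mapsto$, Lemma~\ref{lem:unroll} justifies the
truncation, as $|\tau_k|\le n$. For $\mathsf U$, a witness
$j\ge\max(i,|u|)+|v|$ can be replaced by $j-|v|$ by Observation~\ref{obs}, so
the least witness lies in the stated range. This proves the claim.

Thus $\Phi_n^\alpha$ can always be satisfied, and it forces $y^\alpha_{0,n}$
to be the truth value of $\alpha\models\varphi_V$. Different words use
disjoint sets of $y$- and $z$-variables. Hence $\Phi_n^{\mathrm{cst}}$ can be
satisfied exactly when $\varphi_V$ holds on all of $P$ and fails on all
of~$N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:problem}, there is a consistent formula. Choose one of
least size $n_0$. It equals $\varphi_V$ for a model $V$ of
$\Phi_{n_0}^{\mathrm{str}}$, so $\Phi_{n_0}^{\sample}$ is satisfiable by
Lemma~\ref{lem:correct}. The algorithm therefore halts at some $n\le n_0$.
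Its output is consistent by the same lemma and has size at most $n\le n_0$,
so it is minimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regex}]
Replace the constraint $F_n$ by $\bigwedge_k E_k$. For each word $w$ of the
sample keep only the $z$-equations, with $L=|w|$, and use $z^w_{0,|w|,n}$ in
place of $y^w_{0,n}$. A consistent expression exists: spell out each positive
word with atomic expressions and take the sum, or take $\mathit{ff}$ if there
is no positive word. The two preceding proofs now apply, and no truncation
has to be justified.
\end{proof}

\end{document}
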